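# VARIABLE SELECTION AND STRUCTURE DISCOVERY WITHOUT MOMENTS IN HIGH DIMENSIONAL NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the relevant covariates of a nonparametric regression, of their linear or nonlinear role, and of their interactions. The GRID theorem of Giordano, Lahiri and Parrella (2020) treats signals of size $n^{-k}$, $k<1/2$, when there are $d=O(n^\kappa)$ covariates and the errors have more than $2\kappa+2$ moments. We show that no moment is needed. For an arbitrary unknown error law, a method based on characteristic functions recovers the structure from signals of the same size, allows $\log d=O(n^{1-2k}/\log^2n)$, and uses no smoothness. We also determine the exact order of the price of heavy tails. With $r$ relevant covariates and error tails of index $\alpha\in[0,2)$, the minimax signal strengths for selection and for structure discovery are $\sqrt{(\log d)/n}$ and $\sqrt{(\log r)/n}$, each multiplied by $\min\{r,\log n/\log\log n\}^{1-\alpha/2}$. This factor cannot be removed even if the error law is known.

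*Key words and phrases.* Characteristic function, heavy tails, marginal testing, minimax lower bound, selection consistency.

## 1. Introduction

In a regression with many covariates, a list of the relevant ones is only a partial description of the model. One also wants to know which of them act linearly and which act jointly.

Nonparametric variable selection was studied by Lafferty and Wasserman (2008), Bertin and Lecué (2008) and Comminges and Dalalyan (2012). Zhang, Cheng and Liu (2011) separate linear from nonlinear terms in additive models, and Radchenko and James (2010) select two-way interactions. Chang, Tang and Wu (2016) screen exponentially many covariates when the response has stretched exponential tails. He, Wang and Lv (2021) select variables and interactions with kernel methods, under signal conditions that grow with the upper $1/n$-quantile of the errors.

We consider i.i.d. observations from the model
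$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $X_t\in[0,1]^d$ and $\varepsilon_t$ is independent of $X_t$. Write $x_{-j}$ for $x$ without its $j$th coordinate. Covariate $j$ is *irrelevant* if $m$ is a function of $x_{-j}$. A relevant covariate is *linear* if $m(x)=g_0(x_{-j})+x_jg_1(x_{-j})$ for some $g_0,g_1$, and *nonlinear* otherwise. Covariates $i\ne j$ *interact* unless $m(x)=g_0(x_{-i})+g_1(x_{-j})$.

Let $R$, $A$ and $C$ be the sets of relevant, linear and nonlinear covariates, and let $r=|R|$. Let $I^j$ consist of $j$ and the covariates interacting with it. Adding a constant to $m$ changes none of these sets, so the errors need not be centered.

Our starting point is Theorem 3 of Giordano, Lahiri and Parrella (2020), henceforth GLP. It asserts that their GRID method recovers all these sets with $O(d+r^2)$ marginal tests. The design is uniform, $m$ has five bounded derivatives, $d=O(n^\kappa)$, and the nonzero marginal signals are at least of order $n^{-k}$ with $k<1/2$. The errors must satisfy $E|\varepsilon_1|^{2\omega}<\infty$ for some $\omega>\kappa+1$.

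The usual robust devices do not remove this moment condition. Medians of means reduce it to a finite variance. With only $\alpha\in(1,2)$ moments, however, a mean can in general be estimated only to accuracy $n^{-(1-1/\alpha)}$ (Devroye et al. (2016)). Rank and quantile screening (Li et al. (2012), He, Wang and Hong (2013)) tolerate heavy tails, but a transformation of the response destroys linearity and additivity. For instance, if $m(x)=x_1+x_2$ and the errors are symmetric, then $E(\sin Y\mid X=x)$ is proportional to $\sin(x_1+x_2)$. Robust regression needs no moments when $m$ can be fitted (d'Orsi, Novikov and Steurer (2021)), but a general function of $r\gg\log n$ variables cannot be fitted.

We develop a Fourier counterpart of GRID, called F-GRID, and prove the following.

(a) F-GRID recovers $R$, $A$, $C$ and all the $I^j$ under *every* fixed error law, from signals of order $n^{-k}$ for any $k<1/2$. It allows $\log d=O(n^{1-2k}/\log^2n)$ and any bounded measurable $m$.

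(b) It uses $O(d+r^2)$ tests, each computed in nearly linear time, and it needs no knowledge of the tails.

(c) For error tails of index $\alpha<2$, the smallest signals that permit selection and structure discovery have the exact orders
$$\Lambda^{1-\alpha/2}\sqrt{\frac{\log d}{n}}\quad\text{and}\quad\Lambda^{1-\alpha/2}\sqrt{\frac{\log r}{n}},\qquad \Lambda=\min\Big\{r,\frac{\log n}{\log\log n}\Big\}.\tag{1.2}$$
The lower bounds apply to all procedures.

(d) The guarantees in (a) extend to known designs with nonvanishing dependence, and to independent covariates with unknown distributions.

The closest earlier work on the underlying estimation problem is by Diakonikolas et al. (2023). They estimate a shift between two samples sharing an unknown noise law, which has an atom but may have no moments. They assume only a finite variance for the remaining component, and their sample size is exponential in the inverse accuracy. Pensky (2017) gives a minimax theory for linear functionals in deconvolution with a known error density. To our knowledge, neither (a) nor the rates (1.2) have been obtained before.

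Section 2 gives the motivation and Section 3 describes the method. Section 4 contains the consistency and minimax theorems, and Section 5 treats other designs. All proofs are in the supplementary material that follows Section 5. The contribution is theoretical, and the numerical constants have not been optimized.

## 2. Background and motivation

Let $\iota=\sqrt{-1}$ and $\varphi(u)=Ee^{\iota u\varepsilon_1}$. We write $(X,Y,\varepsilon)$ for a generic observation.

### 2.1. Marginal hypotheses and weights

As in GLP, structural questions are reduced to tests about parameters
$$\theta(\psi)=E\{\psi(X)m(X)\},$$
where the *weight* $\psi$ is a known function with $E\psi(X)=0$. We use families $\Psi_j$ and $\Psi_{ij}=\Psi_{ji}$, each with at most $J$ members, such that
$$\theta(\psi)=0\quad\text{if}\quad\begin{cases}\psi\in\Psi_j\text{ and }j\notin R,\\ \psi\in\Psi_{jj}\text{ and }j\notin C,\\ \psi\in\Psi_{ij},\ i\neq j,\text{ and }i,j\text{ do not interact.}\end{cases}\tag{2.1}$$
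Let $\mathcal I$ consist of the interacting pairs and the pairs $(j,j)$ with $j\in C$. The signal strengths for selection and for structure discovery are
$$\Delta_1=\min_{j\in R}\max_{\psi\in\Psi_j}|\theta(\psi)|,\qquad \Delta_2=\min_{(i,j)\in\mathcal I}\max_{\psi\in\Psi_{ij}}|\theta(\psi)|,$$
with $\min\emptyset=\infty$.

**EXAMPLE 2.1.** Let $X$ be uniform, and put $p_1(x)=\sqrt3(2x-1)$ and $p_2(x)=\sqrt5(6x^2-6x+1)$. Take
$$\Psi_j=\{p_1(x_j),p_2(x_j)\},\qquad\Psi_{jj}=\{p_2(x_j)\},\qquad\Psi_{ij}=\{p_k(x_i)p_l(x_j):k,l=1,2\}.$$
Since $1,p_1,p_2$ are orthonormal, integrating first over the tested coordinates gives (2.1).

### 2.2. Removing the errors in the frequency domain

The variable $\psi(X)Y$ may have no mean, but the transforms
$$F_0(u)=Ee^{\iota uY},\qquad F_1(u)=E\{\psi(X)e^{\iota uY}\}$$
always exist. By independence, $F_0=\varphi a^*$ and $F_1=\varphi b^*$, where $a^*(u)=Ee^{\iota um(X)}$ and $b^*(u)=E\{\psi(X)e^{\iota um(X)}\}$. Therefore
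$$a^*F_1-b^*F_0=0,\qquad a^*(0)=1,\qquad b^*(u)=\theta(\psi)\,\iota u+O(u^2).\tag{2.2}$$
Cancelling a common factor in this way is familiar from blind channel identification (Xu et al. (1995)) and from measurement error models (Schennach (2004)).

Equation (2.2) does not identify $(a^*,b^*)$, but it does identify $\theta(\psi)$. If another pair of entire functions $(a,b)$ with $a(0)=1$ and $b(0)=0$ nearly satisfies $aF_1=bF_0$, then $ab^*-ba^*$ is an entire function that is small on an interval. Its derivative at zero is then small, so $b$ has nearly the right linear coefficient. A sharp form of this implication yields the rates (1.2).

## 3. The F-GRID method

### 3.1. Construction of the estimators

Fix a scale $s>0$ and a number $\tau\in(0,1]$. The default is $\tau=1$; smaller values are used only in proving Theorem 3. For a block of $N$ observations, let
$$L=L(N)=\min\{l\ge7:\ l!\ge(2\tau^2)^lN\}.\tag{3.1}$$
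By Stirling's formula, $L=O(\log n/\log\log n)$ uniformly in $N\le n$.

For a series $g(u)=\sum_{l\ge0}g_l(\iota u)^l$ with real coefficients, and for a complex function $z$, put
$$\|g\|^2=\sum_{l\geq 0}l!\,\tau^{-2l}g_l^2,\qquad |z|_L^2=L^2\sum_{k=1}^Lk^{-4}|z(k/L)|^2.$$
Let $\mathcal P$ be the set of pairs $(a,b)$ of such series with degree at most $L$, $a_0=1$, $b_0=0$ and $\|a\|^2+\|b\|^2\le3$. On the block, compute
$$\hat F_0(u)=\frac1N\sum_te^{\iota uY_t/s},\qquad \hat F_1(u)=\frac1N\sum_t\psi(X_t)\{e^{\iota uY_t/s}-\hat F_0(u)\}.$$
Choose $(\hat a,\hat b)\in\mathcal P$ to minimize $|a\hat F_1-b\hat F_0|_L$, up to an error of $N^{-1/2}$, and set
$$\tilde\theta(\psi)=s\,\hat b_1.\tag{3.2}$$
This is a least squares problem over an ellipsoid in $2L$ real unknowns. The accuracy of (3.2) is described by
$$v^2=s^2\big\{4+L^2\big(1-|Ee^{\iota Y/(sL)}|^2\big)\big\},\qquad \sigma^2(L)=s^2+E\min(\varepsilon^2,s^2L^2).\tag{3.3}$$

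**THEOREM 1.** *Under Assumptions H1–H3 of Section 4,*
$$E|\tilde\theta(\psi)-\theta(\psi)|\le166\,v/\sqrt N,\qquad v\le3\sigma(L).$$

Thus the errors behave as if they had been truncated at the logarithmic level $sL$, without the bias that such a truncation would cause.

### 3.2. The selection algorithm

To test a list of at most $M$ weights with a parameter $\eta\in(0,1)$, form $B=\lceil8\log(M/\eta)\rceil$ disjoint blocks of size $N=\lfloor n/B\rfloor$. Let $\hat\theta(\psi)$ be a median of the $B$ estimates (3.2). Define $\hat v$ by replacing $Ee^{\iota Y/(sL)}$ in (3.3) with its average over all $n$ observations. Call $\psi$ *significant* if
$$|\hat\theta(\psi)|>1000\,\hat v/\sqrt N.$$

*Stage 1.* Test all the $\Psi_j$, with $M=dJ$ and $\eta=\eta_1$. Let $\hat R$ be the set of $j$ for which $\Psi_j$ contains a significant weight.

*Stage 2.* Test all the $\Psi_{ij}$ with $i,j\in\hat R$, with $M=|\hat R|^2J$ and $\eta=\eta_2$. Put $j$ in $\hat C$ if $\Psi_{jj}$ contains a significant weight, and set $\hat A=\hat R\setminus\hat C$. Let $\hat I^j$ consist of $j$ and those $i\neq j$ for which $\Psi_{ij}$ contains a significant weight.

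Each weight costs $O(nL)$ operations for the transforms, plus $B$ least squares problems of size $O(L)$. The output can be displayed in the GRID plot of GLP.

## 4. Theoretical properties of F-GRID

### 4.1. Assumptions

All quantities may depend on $n$.

**H1** $|\varphi(u)|\ge1/2$ for $|u|\le1/s$.

**H2** $E\exp\{(m(X)-\mu)^2/(\tau s)^2\}\le2$ for some constant $\mu$.

**H3** Each weight satisfies $E\psi(X)=0$, $E\psi^2(X)\le1$ and $E\{\psi^2(X)(m(X)-\mu)^2\}\le s^2$.

**H4** The families of weights satisfy (2.1).

Assumption H1 only fixes a scale: since $\varphi$ is continuous, every law satisfies it for all large $s$. If $m$ is bounded, H2 and the last part of H3 also hold for all large $s$. The errors need no moment, symmetry or density, and $m$ need not be continuous.

### 4.2. Consistency of selection and structure discovery

Let $(N_1,L_1)$ be the values of $(N,L)$ in Stage 1. Let $(N_2,L_2)$ be their values in Stage 2 when $\hat R=R$. We assume $N_1,N_2\ge1$, so that
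$$N_1\asymp n/\log(2dJ/\eta_1),\qquad N_2\asymp n/\log(2rJ/\eta_2).$$
Let $\mathcal S$ be the event that $\hat C=C$, $\hat A=A$ and $\hat I^j=I^j$ for all $j\in R$.

**THEOREM 2.** *Suppose that H1–H4 hold.*

(a) (SELECTION) *If $\Delta_1\ge6000\,\sigma(L_1)/\sqrt{N_1}$, then $P(\hat R\ne R)\le\eta_1+L_1^2/n$.*

(b) (STRUCTURE DISCOVERY) *If also $\Delta_2\ge6000\,\sigma(L_2)/\sqrt{N_2}$, then*
$$P(\mathcal S^c)\le\eta_1+\eta_2+(L_1^2+L_2^2)/n.$$

A slowly growing scale removes the need to know anything about the errors.

**COROLLARY 1.** *Let $\varepsilon$ have any fixed law, and let $\sup|m|=O(1)$. Suppose that the weights have mean zero and second moment at most one, satisfy (2.1), and have $\log J=O(\log n)$. Take $\tau=1$, $s=(\log\log n)^{1/2}$ and $\eta_1=\eta_2=1/n$. Let $c>0$ and $k_1,k_2\in[0,1/2)$.*

(a) *If $\Delta_1\ge cn^{-k_1}$ and $\log d=O(n^{1-2k_1}/\log^2n)$, then $P(\hat R=R)\to1$.*

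(b) *If also $\Delta_2\ge cn^{-k_2}$ and $\log r=O(\log n)$, then $P(\mathcal S)\to1$.*

**REMARK 4.1 (Relation to GRID).** Theorem 1 applies to any centered weights with bounded second moments when $m$ is bounded, as it is in GLP. Whenever the kernel weights of GLP have these properties, their tests can be replaced by ours, pass by pass, after rescaling. The signal conditions are then theirs.

Our default weights involve only the tested coordinates. Condition (4.5) of GLP leaves little room for localizing the others. It bounds $EK_H^{2\omega}/(EK_H^2)^\omega$ for a product kernel weight $K_H=\prod_jk_j(X_j)$ whose factors have mean one. By Hölder's inequality this ratio is at least $(EK_H^2)^{\omega-1}$, so the condition forces $\sum_jE\{k_j(X_j)-1\}^2=O(1)$.

**REMARK 4.2 (Marginal signals).** As with GRID, a relevant covariate can have zero signal for the default weights. One may add to $\Psi_j$ products of Legendre polynomials that involve $x_j$ and other coordinates. The statistical cost enters only through $\log J$, while the computational cost is linear in $J$.

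### 4.3. The minimax signal strength

When the variance is infinite, $\sigma(L)$ diverges slowly. We now show that this loss is intrinsic, and we find how it depends on the sparsity.

Let $X$ be uniform and use the weights of Example 2.1. In this subsection $r$ is an upper bound on $|R|$. Let $\mathcal M(r)$ be the class of functions of at most $r$ coordinates whose partial derivatives of orders $0,\dots,5$ are continuous and bounded by one. For $\alpha\ge0$, let $\mathcal E_\alpha$ be the class of laws with
$$P(|\varepsilon|>y)\le y^{-\alpha}/8\qquad\text{for all }y\ge1.$$
The class $\mathcal E_0$ imposes no decay on the tails. With $\Lambda$ as in (1.2), define
$$\Gamma_\alpha(x)=\begin{cases}x^{1-\alpha/2},&0\le\alpha<2,\\ \sqrt{\log x},&\alpha=2,\\ 1,&\alpha>2,\end{cases}\qquad \delta_1=\Gamma_\alpha(\Lambda)\sqrt{\frac{\log d}n},\qquad\delta_2=\Gamma_\alpha(\Lambda)\sqrt{\frac{\log r}n}.$$

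**THEOREM 3.** *Fix $\alpha\ge0$ and $\gamma\in(0,1)$. There are positive constants $c_1,C_1,r_0,n_0$, depending only on $(\alpha,\gamma)$, such that the following hold whenever $n\ge n_0$, $r_0\le r\le\min(n,d)$ and $\log d\le n^{1-\gamma}$.*

(a) (UPPER BOUNDS) *There is a procedure, not depending on $\alpha$, with the following properties for all $m\in\mathcal M(r)$ and all error laws in $\mathcal E_\alpha$. If $\Delta_1\ge C_1\delta_1$, then $P(\hat R\ne R)\le d^{-1}+n^{-1/2}$. If also $\Delta_2\ge C_1\delta_2$, then $P(\mathcal S^c)\le2r^{-1}+n^{-1/2}$.*

(b) (LOWER BOUND FOR SELECTION) *There is a symmetric law in $\mathcal E_\alpha$, depending only on $\alpha$ if $\alpha>0$, under which every procedure satisfies*
$$\sup_{m\in\mathcal M(r):\ \Delta_1\ge c_1\delta_1}P(\hat R\ne R)\ge1-d^{-c_1}-n^{-1/2}.$$

(c) (LOWER BOUND FOR STRUCTURE DISCOVERY) *Under the same law, every procedure, even one that is given $R$, satisfies*
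$$\sup_{m\in\mathcal M(r):\ \Delta_1\ge C_1\delta_1,\ \Delta_2\ge c_1\delta_2}P(\hat C\ne C)\ge1-r^{-c_1}-n^{-1/2}.$$
*The same bound holds for the event that $\hat I^j\ne I^j$ for some $j\in R$.*

**REMARK 4.3.** For $\alpha<2$, the price of heavy tails grows like $r^{1-\alpha/2}$ until $r$ reaches order $\log n/\log\log n$, and then stops growing. For $\alpha>2$ there is no price, and the upper bound could also be obtained from medians of means.

**REMARK 4.4.** If $r>(\gamma/32)\log n/\log\log n$, the procedure in (a) is F-GRID itself. For smaller $r$, we first subtract a pilot estimate of $m$ found by exhaustive search, and we claim no polynomial running time for that step. Without the pilot, F-GRID still attains (a) with $\Lambda$ replaced by $\log n/\log\log n$.

## 5. Dependent and nonuniform covariates

Theorem 5 of GLP allows designs whose kernel moments approach those of the uniform design at a polynomial rate, and it assumes signals bounded away from zero. Our Theorems 1 and 2 use the design only through H2–H4. This gives two extensions of a different kind, with no loss in the order of the signal.

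**PROPOSITION 1.** *Let $m$ be bounded. In each case below, the weights have mean zero and second moment at most one, and they satisfy (2.1). Hence Corollary 1 applies to them.*

(a) *Suppose that, for each set $S$ of one or two coordinates, the conditional density $f_S$ of $X_S$ given the other coordinates is known and at least $\lambda>0$. Replace each weight $\psi(x_S)$ of Example 2.1 by $\sqrt\lambda\,\psi(x_S)/f_S(x)$.*

(b) *Suppose that the coordinates are independent, with arbitrary unknown laws. Group the observations in triples, and use $(X,X',X'')$ as the covariate of the first response. For functions $g,\tilde g:[0,1]\to[0,1]$ from a finite list, put $D_jg=g(X_j)-g(X_j')$. Use $D_jg$ in $\Psi_j$, use $D_ig\,D_j\tilde g$ in $\Psi_{ij}$, and use $(X_j'-X_j'')W_j(g)$ in $\Psi_{jj}$. Here $W_j(g)$ is the determinant with rows $(1,x,g(x))$, $x=X_j,X_j',X_j''$.*

Knowledge of the design in (a) is the model-X assumption of Candès et al. (2018). The lower bound on $f_S$ holds, for example, for pairwise Markov random fields with bounded potentials and bounded degrees, whose dependence need not weaken with $n$.

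## SUPPLEMENTARY MATERIAL: PROOFS

### S.1. Proof of Theorem 1

**LEMMA 1.** *If $g(u)=\sum_lg_l(\iota u)^l$ has real, absolutely summable coefficients, then*
$$|g_1|\le\pi|g|_L+5\sum_{l>L}|g_l|.$$

*Proof.* Consider the Bernstein polynomial
$$Q(p)=\sum_{j=0}^L\Big(\frac jL-\frac12\Big)_+\binom Ljp^j(1-p)^{L-j}.$$
On $[0,1]$ it satisfies $0\le Q'\le1$, and Jensen's inequality gives $Q(p)\ge(p-1/2)_+$. Put $w(x)=Q(\sin^2(x/2))$. This is a cosine polynomial of degree at most $L$, and $w(x)=O(|x|^{L+1})$ at zero. Its mean $\bar w$ over a period is at least the mean of $(-\cos x)_+/2$, which is $1/(2\pi)$.

Hence
$$H(x)=\int_0^x\{1-w(y)/\bar w\}\,dy=\sum_{k=1}^Lc_k\sin kx$$
satisfies $|H''(x)|\le\pi|\sin x|$ and $H(x)=x+O(|x|^{L+2})$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_kk^4c_k^2\le\pi^2,\qquad\sum_kk|c_k|\le\pi^2/\sqrt6<5.$$
The expansion at zero gives $\sum_kkc_k=1$, and $\sum_kk^lc_k=0$ for odd $l$ with $3\le l\le L$. Therefore
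$$L\sum_kc_k\operatorname{Im}g(k/L)=g_1+\sum_{l>L,\ l\text{ odd}}(-1)^{(l-1)/2}g_l\,L\sum_kc_k(k/L)^l.$$
The left side is at most $\pi|g|_L$ in absolute value, and $L\sum_k|c_k|(k/L)^l\le\sum_kk|c_k|<5$. ∎

*The bound on $v$.* We have
$$1-|Ee^{\iota uY}|^2\le E|e^{\iota u(Y-\mu)}-1|^2\le2u^2E(m(X)-\mu)^2+2E\min(u^2\varepsilon^2,4).$$
By H2, $E(m(X)-\mu)^2\le s^2$. Taking $u=1/(sL)$ gives $v^2\le8\sigma^2(L)$.

For the rest of the proof, rescale so that $s=1$. Replace $(m,\varepsilon)$ by $(m-\mu,\varepsilon+\mu)$, which changes none of $Y$, $|\varphi|$ and $\theta(\psi)$. We abbreviate $m(X)$ and $\psi(X)$ to $m$ and $\psi$.

*Step 1: a deterministic bound.* The coefficients in (2.2) are $a_l^*=Em^l/l!$ and $b_l^*=E(\psi m^l)/l!$. By H2, H3 and the Cauchy–Schwarz inequality,
$$\|a^*\|^2\le Ee^{m^2/\tau^2}\le2,\qquad\|b^*\|^2\le Ee^{m^2/\tau^2}-1\le1.$$
So their truncations $(a^\circ,b^\circ)$ at degree $L$ belong to $\mathcal P$.

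Put $\rho_l=\{(2\tau^2)^l/l!\}^{1/2}$. Then $\rho_L\le N^{-1/2}$ by (3.1). For $|u|\le1$, truncating a series $g$ changes its value by at most $\|g\|\tau^L(L\cdot L!)^{-1/2}$, because $\sum_{l>L}1/l!\le1/(L\cdot L!)$. Since $|F_0|,|F_1|\le1$, equation (2.2) gives
$$|a^\circ F_1-b^\circ F_0|_L\le(1+\sqrt2)\Big(\sum_{k\geq1}k^{-4}\Big)^{1/2}\tau^L\sqrt{L/L!}\le\rho_L.\tag{S.1}$$
The last inequality uses $7L\le2^L$.

Let $\xi^2=|\hat F_0-F_0|_L^2+|\hat F_1-F_1|_L^2$. For $|u|\le1$ we have $|g(u)|\le\sqrt e\,\|g\|$. Hence, for every $(a,b)\in\mathcal P$,
$$|a(\hat F_1-F_1)-b(\hat F_0-F_0)|_L\le\sqrt{3e}\,\xi\le3\xi.$$
Comparing $(\hat a,\hat b)$ with $(a^\circ,b^\circ)$ and using (S.1), we obtain
$$|\hat aF_1-\hat bF_0|_L\le6\xi+2N^{-1/2}.$$

Now set $g=\hat ab^*-\hat ba^*$. Then $g_1=\theta(\psi)-\tilde\theta(\psi)$ and $\varphi g=\hat aF_1-\hat bF_0$. By H1,
$$|g|_L\le12\xi+4N^{-1/2}.$$
Since $1/\{j!(l-j)!\}\le2^l/l!$, the $l$th coefficient of a product $ab$ is at most $\|a\|\|b\|\rho_l$ in absolute value. Thus $|g_l|\le3\rho_l$. For $l\ge7$ we have $\rho_{l+1}\le\rho_l/2$, so $\sum_{l>L}|g_l|\le3\rho_L$. Lemma 1 yields
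$$|\tilde\theta(\psi)-\theta(\psi)|\le38\xi+28N^{-1/2}.\tag{S.2}$$

*Step 2: the size of $\xi$.* Put $v_0^2=v^2-4$ and $Z(u)=e^{\iota uY}-F_0(u)$. Let $Y'$ be an independent copy of $Y$. Since $1-\cos kx\le k^2(1-\cos x)$,
$$E|Z(k/L)|^2=1-|F_0(k/L)|^2=E\{1-\cos(k(Y-Y')/L)\}\le k^2v_0^2/L^2.$$
Moreover,
$$E(|Z(u)|^2\mid X)=1-|\varphi(u)|^2+|\varphi(u)|^2|e^{\iota um}-a^*(u)|^2\le1-|F_0(u)|^2+2u^2(m^2+Em^2).$$
So H3 gives $E\{\psi^2|Z(k/L)|^2\}\le k^2v^2/L^2$.

Let bars denote block averages. As $EZ=0$ and $E(\psi Z)=F_1$, both $E|\bar Z|_L^2$ and $E|\overline{\psi Z}-F_1|_L^2$ are at most $\pi^2v^2/(6N)$. Finally,
$$\hat F_0-F_0=\bar Z,\qquad\hat F_1=\overline{\psi Z}-\bar\psi\bar Z,\qquad E\bar\psi^2\le1.$$
It follows that $E\xi\le3\pi v/\sqrt{6N}\le4v/\sqrt N$. Inserting this in (S.2) and using $v\ge2$ completes the proof. ∎

### S.2. Proofs of Theorem 2 and Corollary 1

Consider a fixed list of at most $M$ weights. By Theorem 1 and Markov's inequality, a block estimate has error greater than $700v/\sqrt N$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-B/8}\le\eta/M$.

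Let $z=Ee^{\iota Y/(sL)}$, let $\hat z$ be its sample version, and put $v_0^2=L^2(1-|z|^2)$. Then $|\hat v^2-v^2|\le2s^2L^2|\hat z-z|$ and $E|\hat z-z|^2=v_0^2/(L^2n)$. Therefore
$$P(|\hat v^2-v^2|>v^2/2)\le\frac{16L^2v_0^2}{n(4+v_0^2)^2}\le\frac{L^2}n.$$
Outside these events, the threshold lies between $707v/\sqrt N$ and $1225v/\sqrt N$. Then no weight with $\theta(\psi)=0$ is significant, and every weight with $|\theta(\psi)|\ge2000v/\sqrt N$ is significant. Since $v\le3\sigma(L)$, part (a) follows from H4.

For (b), apply the same argument to the nonrandom list of the $\Psi_{ij}$ with $i,j\in R$. On the event $\hat R=R$, Stage 2 is exactly the test of that list. An irrelevant covariate interacts with no other covariate, so a union bound proves (b).

In Corollary 1, H1–H3 hold for large $n$ because $s\to\infty$. Also $\sigma(L_i)\le s(1+L_i)=o(\log n)$. The signals required by Theorem 2 are therefore $o(n^{-k_1})$ and $o(n^{-1/2}\log^{3/2}n)$, respectively. ∎

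### S.3. Proof of Theorem 3(a)

From now on, the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $(\alpha,\gamma)$.

For a law in $\mathcal E_\alpha$ and $|u|\le1/2$, we have $\operatorname{Re}\varphi(u)\ge\frac78\cos\frac12-\frac18>\frac12$. Thus H1–H4 hold with $s=2$ and $\tau=1$. Also
$$\sigma^2(L)\le5+\tfrac14\int_1^{2L}y^{1-\alpha}dy\lesssim\Gamma_\alpha^2(L).$$
Take $\eta_1=1/d$ and $\eta_2=1/r$, so that $N_1\gtrsim n/\log d$ and $N_2\gtrsim n/\log r$. By Theorem 2, it suffices to arrange that $L\lesssim\Lambda$. This is automatic if $r>(\gamma/32)\log n/\log\log n$.

Suppose instead that $r\le(\gamma/32)\log n/\log\log n$, so that $\Lambda=r$. Put $G=\lfloor n^{\gamma/(8r)}\rfloor$ and $\beta=r/G$. Then $G\ge(\log n)^4/2$, and so $\beta=o(G^{-1/2})$. We construct a pilot from the first $n'=\lfloor n/2\rfloor$ observations.

For a set $S$ of at most $2r$ coordinates, partition the cube by cutting each coordinate in $S$ into $G$ equal intervals. Define
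$$z_S(x)=\frac{G^{|S|}}{n'}\sum_{t\le n'}e^{\iota Y_t/2}\,\mathbf 1\{X_t\text{ lies in the cell of }x\}.$$
There are at most $(dG+1)^{2r}$ cells in all, and $G^{4r+2}\le n^{3\gamma/4}$. By Hoeffding's inequality, $|z_S(x)-Ez_S(x)|\le1/G$ for all $S$ and $x$, except on an event of probability at most
$$4(dG+1)^{2r}\exp\{-n'G^{-4r-2}/4\}\le1/n$$
for large $n$. We work outside this event.

The mean $Ez_S(x)$ is the cell average of $F(x)=\varphi(1/2)e^{\iota m(x)/2}$. If $S\supseteq R$, then $F$ oscillates by at most $r/(2G)$ on a cell, and hence $\sup|z_S-F|\le\beta$.

Call a set $S$ of size $r$ *stable* if $\sup|z_{S\cup S'}-z_S|\le2\beta$ whenever $|S'|\le r$. Every set of size $r$ containing $R$ is stable. Conversely, taking $S'=R$ shows that every stable set satisfies $\sup|z_S-F|\le3\beta$.

Choose a stable $S$, fix a point $x^0$, and put
$$\tilde m(x)=2\operatorname{Arg}\{z_S(x)/z_S(x^0)\},$$
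with $\tilde m=0$ if this is undefined. Since $|F|\ge1/2$ and $|m(x)-m(x^0)|/2\le1$,
$$\sup_x|m(x)-\tilde m(x)-m(x^0)|=O(\beta),$$
which is at most $G^{-1/2}$ for large $n$.

Condition on the first half of the sample. On the second half, the responses $Y_t-\tilde m(X_t)$ follow model (1.1) with regression function $m-\tilde m$. They satisfy H1–H3 with $s=2$, $\mu=m(x^0)$ and $\tau=G^{-1/2}$. Apply Section 3 to these responses, adding the known number $\int\psi\tilde m$ to each estimate (3.2). The resulting estimates of $\theta(\psi)$ obey Theorem 1, so the proof of Theorem 2 applies unchanged.

Since $l!\ge2^l$ for $l\ge7$, definition (3.1) now gives $L\le8+\log n/\log G\lesssim r$. The failure probabilities other than $\eta_1$ and $\eta_2$ sum to $O(\log^2n/n)$, which is at most $n^{-1/2}$ for large $n$. ∎

### S.4. Proofs of Theorem 3(b) and (c)

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). We also give $m$ independent random values on small cells, a device used for variance estimation by Wang et al. (2008). The aim is to make a perturbation of a small random value look like a shift of a variable spread over $[-T,T]$, with $T\asymp\Lambda$.

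**LEMMA 2.** *For each $\alpha\ge0$ there is $D\ge1$ with the following property. For every $T\ge2$ there is a positive symmetric density $f$ in $\mathcal E_\alpha$, depending on $T$ only if $\alpha=0$, such that*
$$|f^{(l)}|\le D^lf\quad(l\ge1),\qquad f*f\le Df,\qquad V_T:=\int_{-T}^Ty^2f(y)\,dy\gtrsim\Gamma_\alpha^2(T).$$

*Proof.* Fix an integer $p>\alpha+1$. Since $\sin y/y=\int_0^1\cos(ty)\,dt$, an integration by parts shows that this function and all its derivatives are bounded by $3/(1+|y|)$.

Put $k_0(y)=(\sin y/y)^{2p}$, and let $k$ be the density proportional to $k_0(y-\pi/4)+k_0(y+\pi/4)$. One of the two numbers $\sin^2(y\pm\pi/4)$ is at least $1/2$, so $k(y)\asymp(1+|y|)^{-2p}$. Leibniz's rule then gives $|k^{(l)}|\lesssim(2p)^lk$.

Let $f$ be the density of $c_0\Xi Z$, where $Z$ has density $k$ and $\Xi\ge1$ is independent of $Z$. Differentiating the mixture gives $|f^{(l)}|\lesssim(2p/c_0)^lf$. Also
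$$f(y)\asymp w(y):=E\{\Xi^{-1}(1+|y|/\Xi)^{-2p}\}.$$
The function $w$ decreases in $|y|$, and $w(y/2)\le4^pw(y)$. Therefore
$$(f*f)(y)\le2\sup_{|z|\ge|y|/2}f(z)\lesssim f(y).$$
None of these constants depends on the law of $\Xi$.

If $\alpha>0$, take $P(\Xi>y)=y^{-\alpha}$ for $y\ge1$. For small $c_0$,
$$P(c_0\Xi|Z|>y)\le E(c_0|Z|/y)^\alpha\le y^{-\alpha}/8.$$
For $y\ge1$ we have $w(y)\gtrsim P(y\le\Xi\le2y)/y\gtrsim y^{-1-\alpha}$, which gives the bound on $V_T$.

If $\alpha=0$, let $\Xi=T$ with probability $1/16$ and $\Xi=1$ otherwise. Choose $c_0$ with $P(c_0|Z|>1)\le1/16$. Then the law is in $\mathcal E_0$, and $w\gtrsim1/T$ on $[-T,T]$. So $V_T\gtrsim T^2$. ∎

**LEMMA 3.** *Let $L$ be an integer with $T=L/(48D)\ge2$, and let $\varepsilon$ have the density $f$ of Lemma 2. Let $U$ be independent of $\varepsilon$ and uniform on $[-\varrho,\varrho]$, where $0<\varrho\le1$. Put $\bar\Pi=(8T/\varrho)^L$. There is a polynomial $\Pi$ with $E\Pi(U)=1$ and $|\Pi(U)|\le\bar\Pi$ such that the density $f_z$ of $U+z\Pi(U)+\varepsilon$ satisfies*
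$$\int\frac{(f_z-f_0)^2}{f_0}\lesssim\frac{z^2}{\Gamma_\alpha^2(T)}\qquad\text{whenever }|z|\bar\Pi^2T\le1.$$

*Proof.* Define
$$\zeta(y)=V_T^{-1}\int_{|y|}^Txf(x)\,dx\quad\text{for }|y|\le T,$$
and $\zeta=0$ elsewhere. This is a probability density, namely the zero bias transform (Goldstein and Reinert (1997)) of the truncated error. It is absolutely continuous, with $\zeta'(y)=-yf(y)/V_T$ on $(-T,T)$. Hence $\int\zeta'^2/f=1/V_T$. The Cauchy–Schwarz inequality gives $(f*\zeta')^2\le(f*f)\cdot\{f*(\zeta'^2/f)\}$, and so
$$\int\frac{(f'*\zeta)^2}f=\int\frac{(f*\zeta')^2}f\le\frac D{V_T}.\tag{S.3}$$

Let $e_0,\dots,e_L$ be the orthonormal Legendre polynomials for $U$, and set
$$\Pi(u)=\sum_{l=0}^Le_l(u)\int e_l\zeta.$$
Then
$$E\{\Pi(U)g(U)\}=\int g\zeta\quad\text{for every polynomial }g\text{ of degree at most }L.\tag{S.4}$$
In particular, $E\Pi(U)=1$. By Laplace's integral formula, the standard Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$ and by $(2|x|)^l$ outside. Thus
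$$|\Pi(U)|\le\sum_{l=0}^L(2l+1)(2T/\varrho)^l\le(L+1)^2(2T/\varrho)^L\le\bar\Pi.$$

The bound $|f'|\le Df$ implies $f(y-u)\le e^{D|u|}f(y)$. So the remainder of the degree $L$ Taylor expansion of $u\mapsto f'(y-u)$ at zero is at most
$$De^{D|u|}(eD|u|/L)^{L+1}f(y).$$
For $|u|\le T$, this is $O(2^{-L}f(y))$. For $|u|\le\varrho$, it is still $O(2^{-L}f(y))$ after multiplication by $\bar\Pi$, because $8eDT/L=e/6<1/2$. Applying (S.4) to the Taylor polynomial gives
$$E\{\Pi(U)f'(y-U)\}=(f'*\zeta)(y)+O(2^{-L}f(y)).\tag{S.5}$$

Finally, $f_0\ge e^{-D}f$. Since $|z|\bar\Pi\le1$,
$$f_z(y)-f_0(y)=-zE\{\Pi(U)f'(y-U)\}+O(z^2\bar\Pi^2f(y)).$$
By (S.3) and (S.5), the integral in the lemma is $O\{z^2(V_T^{-1}+4^{-L}+z^2\bar\Pi^4)\}$. The last two terms in parentheses are each at most $T^{-2}\le V_T^{-1}$. Lemma 2 completes the proof. ∎

*Step 1: parameters.* Put
$$\nu=\frac\gamma{20},\quad q=\Big\lfloor\frac\Lambda2\Big\rfloor,\quad G=\lceil n^{3/q}\rceil,\quad\varrho=G^{-11},\quad L=\Big\lfloor\frac{\nu q}{48}\Big\rfloor,\quad T=\frac L{48D}.$$
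For $r_0$ and $n_0$ large, $T\ge2$ and $T\asymp\Lambda$, so $\Gamma_\alpha(T)\asymp\Gamma_\alpha(\Lambda)$. Moreover,
$$n^3\le G^q\le n^4,\qquad(\log n)^6\le G\le n^{\nu/10},\qquad\bar\Pi\le G^{12L}\le n^\nu.$$
Use the error density and the polynomial of Lemma 3. Let $\delta=c_1\delta_1$ in part (b) and $\delta=c_1\delta_2$ in part (c), with $c_1\le1$. In both cases, $\delta\le\delta_1\le n^{-\gamma/2}\log n\le n^{-9\nu}$.

*Step 2: the regression functions.* Let $S=\{1,\dots,q\}$, and let $V$ consist of the next $\lfloor\min(r/3,n^\nu)\rfloor$ coordinates. Cut each coordinate in $S$ into $G$ equal intervals. Write $c(x)$ for the resulting cell of $x$, and $y\in[0,1]^q$ for the rescaled position of $x_S$ in that cell.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$w_1(x)=\prod_{i\in S}\chi(16qy_i)\chi(16q(1-y_i)),\qquad w_2(x)=\prod_{i\in S}\chi(8qy_i)\chi(8q(1-y_i)).$$
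Both vanish near the boundaries between cells, and $w_1=1$ wherever $w_2>0$. Also $\int w_2\ge(1-1/(2q))^q\ge1/2$. Their partial derivatives of order at most five are $O((qG)^5)=O(G^{10})$.

Set
$$m_0(x)=\frac1G\Big\{\sum_{i\in S}p_2(x_i)+\sum_{\substack{i,i'\in S\\ i<i'}}p_1(x_i)p_1(x_{i'})\Big\}+n^{-2\nu}\Big\{1+\sum_{i\in S}p_1(x_i)\Big\}\sum_{j\in V}p_1(x_j).$$
Let $\psi_1,\dots,\psi_M$ be one of the following three lists:

1. $p_1(x_j)$ for $j\notin S\cup V$, when the target is $R$;
2. $p_2(x_j)$ for $j\in V$, when the target is $C$;
3. $p_1(x_j)p_1(x_{j'})$ for $j<j'$ in $V$, when the target is the set of interactions.

In the first case $M\ge d/6$, so $\log M\gtrsim\log d$. In the other two, $\log M\gtrsim\log r$ because $r\le n$. Attach independent copies $U_c$ of $U$ to the cells, and define
$$m_h(x)=m_0(x)+w_1(x)U_{c(x)}+4\delta\,w_2(x)\Pi(U_{c(x)})\psi_h(x),\qquad h=1,\dots,M.\tag{S.6}$$

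*Step 3: membership in the classes.* Each $m_h$ is smooth and depends on at most $q+|V|+1\le r$ coordinates. The derivatives of orders $0,\dots,5$ of the three terms in (S.6) are $O(q^2/G+qn^{-\nu})$, $O(1/G)$ and $O(n^{-7\nu})$, respectively. So $m_h\in\mathcal M(r)$ for large $n$.

The second term is bounded by $G^{-11}$ and is orthogonal to every weight involving a coordinate outside $S$. The third term is bounded by $12n^{-8\nu}$. Hence, under $m_h$, every weight that occurs in the expansion of $m_0$ has
$$|\theta(\psi)|\ge n^{-2\nu}/2\ge\max(C_1\delta_1,\delta)$$
for large $n$.

Let $\mathcal G$ be the event that $G^{-q}\sum_c\Pi(U_c)\ge1/2$. Chebyshev's inequality gives $P(\mathcal G^c)\le4\bar\Pi^2G^{-q}\le1/n$. The first two terms of (S.6) are orthogonal to $\psi_h$. So on $\mathcal G$,
$$\theta(\psi_h)=4\delta\Big(\int w_2\Big)G^{-q}\sum_c\Pi(U_c)\ge\delta.$$

On $\mathcal G$, the structure of $m_h$ can now be read from (S.6).

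- For list 1, $R=S\cup V\cup\{j\}$ and $\Delta_1\ge\delta$.
- For list 2, $R=S\cup V$ and $C=S\cup\{j\}$. The interacting pairs are the pairs in $R$ that meet $S$.
- For list 3, $R=S\cup V$ and $C=S$. The interacting pairs are the pairs in $R$ that meet $S$, together with $\{j,j'\}$.

For lists 2 and 3 we have $\Delta_1\ge C_1\delta_1$ and $\Delta_2\ge\delta$, and $R$ does not depend on $h$. For each list, the target determines $h$.

*Step 4: indistinguishability.* Let $\mathbb P_h$ be the law of the sample under $m_h$, averaged over $(U_c)$. Let $\mathbb Q_h$ be the law obtained by using a fresh copy of $U$ for each observation in place of $U_{c(X_t)}$. Define $\mathbb Q_0$ in the same way, with $\delta=0$.

Given design points in distinct cells, the conditional laws under $\mathbb P_h$ and $\mathbb Q_h$ agree. So their total variation distance is at most $n^2G^{-q}\le1/n$.

Under $\mathbb Q_h$ and $\mathbb Q_0$, the observations are i.i.d. Their conditional laws given $X=x$ coincide if $w_2(x)=0$. Otherwise $w_1(x)=1$, and Lemma 3 applies with $z=4\delta w_2(x)\psi_h(x)$, because $|z|\bar\Pi^2T\le12n^{-7\nu}\log n\le1$. Consequently,
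$$E_{\mathbb Q_0}\Big(\frac{d\mathbb Q_h}{d\mathbb Q_0}\Big)^2\le\exp\{O(n\delta^2/\Gamma_\alpha^2(\Lambda))\}\le M^{1/2}$$
if $c_1$ is small enough.

Let $\mathcal A_h$ be the event that a given procedure returns the target corresponding to $h$. These events are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_h\mathbb Q_h(\mathcal A_h)\le M^{-3/4}\sum_h\mathbb Q_0(\mathcal A_h)^{1/2}\le M^{-1/4}.$$
Hence, for some $h$ and some realization of $(U_c)$ in $\mathcal G$, the success probability is at most
$$\frac{M^{-1/4}+1/n}{1-1/n}\le M^{-1/4}+n^{-1/2}.$$
Decreasing $c_1$ if necessary proves (b) and (c). ∎

### S.5. Proof of Proposition 1

(a) Let $\psi^\dagger$ be the new weight, and condition on the coordinates outside $S$. The conditional second moment of $\psi^\dagger$ is $\lambda\int\psi^2/f_S\,dx_S\le1$. For bounded $g$, the conditional mean of $\psi^\dagger g$ is $\sqrt\lambda\int\psi g\,dx_S$. As in Example 2.1, this vanishes for $g=1$, and for $g=m$ under the corresponding hypothesis in (2.1).

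(b) The proofs of Theorems 1 and 2 do not depend on the space in which the covariate takes values, so they apply to $(X,X',X'')$. All the weights are bounded by one, since $|W_j(g)|$ is twice the area of a triangle in the unit square.

Each $D_jg$ is centered and independent of all coordinates other than $j$. This proves the claims for $\Psi_j$ and for $\Psi_{ij}$ with $i\ne j$.

The determinant $W_j(g)$ is invariant under cyclic permutations of $(X_j,X_j',X_j'')$. The cyclic sums of $X_j'-X_j''$ and of $X_j(X_j'-X_j'')$ are both zero. So the weight in $\Psi_{jj}$ is orthogonal to $1$ and to $X_j$. Independence of the coordinates then gives (2.1). ∎
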